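# Sharp thresholds for cross-validation of plug-in estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth Z-estimators, leave-one-out cross-validation equals the training error plus Stone's correction, up to $o_p(1/n)$, and tuning by either criterion gives root-$n$ equivalent estimators. It has been suggested that both facts extend to every estimator with an influence function and a sufficiently regular remainder. We determine how large this remainder may be for bounded plug-in estimators, i.i.d. data and smooth losses. Stone's formula holds whenever the remainder, or merely the bias, is $o(\log n/n)$ uniformly over distributions near the true one. We construct an estimator for which the formula fails although its remainder is $O(\log n/n)$ uniformly over all distributions. The jackknife variance estimator has the same threshold. For tuning at a non-degenerate interior optimum, with the bias condition placed on the estimator and its first two derivatives in the tuning parameter, the threshold is $\sqrt{\log n/n}$. Both thresholds arise because the worst-case effect of deleting one of $n$ observations is governed by the bias at sample size $n\log n$.

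## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent observations from a distribution $F$, and suppose that an estimator $\hat\theta$ of $\theta_0$ is judged by a loss function $\psi$. Its risk can be estimated by the training error or by leave-one-out cross-validation,

$$\mathrm{TE}=\frac1n\sum_{i=1}^n\psi(Z_i,\hat\theta),\qquad \mathrm{CV}=\frac1n\sum_{i=1}^n\psi(Z_i,\hat\theta_{(-i)}).$$

For a smooth Z-estimator with influence function $\mathrm{IF}$, Dæhlen, Hjort and Hobæk Haff (2026, Th. 6) show that

$$\mathrm{CV}=\mathrm{TE}-\frac{\tau}{n}+o_p(1/n),\qquad \tau=\mathrm E\{\nabla_\theta\psi(Z,\theta_0)^T\mathrm{IF}(Z)\}.\tag{1}$$

We call this Stone's formula, after Stone (1977). Their Theorem 5 adds that, if $\hat\theta$ depends on a tuning parameter $\lambda$, minimising CV and minimising TE lead to estimators that differ by $o_p(n^{-1/2})$. In their closing section they suggest that the Z-estimator structure is unnecessary, and that both results should follow from a representation

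$$\hat\theta=\theta_0+\frac1n\sum_{i=1}^n\mathrm{IF}(Z_i)+\epsilon_n$$

with a "regular enough" remainder. They leave open what regularity is needed.

At first sight, no condition on the size of $\epsilon_n$ can be useful. A remainder of order $o(1/n)$ in $L^2$ gives (1) by subtraction, but this excludes even the square of a sample mean. A remainder of order $1/n$ under $F$ is already too large, since adding $n^{-1}\prod_i\operatorname{sgn}Z_i$ to a sample mean can destroy (1).

This changes if $\hat\theta$ is a fixed functional of the empirical distribution and the remainder is controlled uniformly over distributions. The usual order $1/n$ then suffices, with exactly one logarithm to spare. Moreover, only the mean of the remainder, that is the bias, needs to be bounded. For bounded functionals and smooth losses we prove the following.

| Property | Holds if the uniform bias is | Can fail if it is |
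|---|---|---|
| Stone's formula | $o(\log n/n)$ | $O(\log n/n)$ |
| Consistency of the jackknife variance | $o(\log n/n)$ | $O(\log n/n)$ |
| Root-$n$ equivalence of tuning by CV and by TE | $o(\sqrt{\log n/n})$ | $O(\sqrt{\log n/n})$ |

The last row assumes a unique, non-degenerate interior optimum, and its bias condition also covers the first two derivatives in $\lambda$. The positive results need uniformity only in a shrinking neighbourhood of $F$. The counterexamples satisfy their bounds uniformly over all distributions.

Section 2 gives an upper bound for the effect of deleting an observation and a construction that attains it. We apply these to Stone's formula in Section 3 and to tuning in Section 4. Section 5 checks the bias condition for some familiar estimators, and Section 6 discusses limitations. The two longer proofs are in the supplementary material at the end.

### 1.1 Related work

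Leave-one-out expansions are usually obtained by differentiating the estimator with respect to the weights of the observations. This is the route of Konishi and Kitagawa (2008) for statistical functionals, of Beirami et al. (2017) and Giordano et al. (2019) for smooth fitting criteria, and recently of Litman and Guo (2026, App. F.3). Shao (1993) and Gottlieb (2003) treat the jackknife under differentiability assumptions. Shao and Wu (1989) work directly with the remainder, but when only its size is used, the delete-one case requires order $o(1/n)$. We assume no differentiability in the distribution, and we know of no earlier sharp threshold of the present kind.

The closest technical precursor is the stability bound for bagging of Soloff, Barber and Willett (2024). Our Lemma 2 is a mean-square form of their result. We combine it with the observation that an estimator with small uniform bias is close to its own bagged versions, and we use these at all dyadic resample sizes up to order $n\log n$.

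Recovering smoothness from bias is the subject of inverse theorems for Bernstein polynomials (Berens and Lorentz, 1972). Jiao, Han and Weissman (2017) use this connection to study jackknife bias correction in the binomial model. Chains of resamples appear in Hall and Martin (1988) and Koltchinskii (2021), and we trace their ancestry as in Kingman (1982). The smooth maximum in our construction is familiar from Chernozhukov, Chetverikov and Kato (2013). An effective sample size of $n\log n$ also occurs in entropy estimation on large alphabets (Valiant and Valiant, 2011; Wu and Yang, 2016).

### 1.2 Notation and definitions

The observations take values in a Borel set $\mathcal Z\subseteq\mathbb R^d$. For a distribution $P$ on $\mathcal Z$, let $P_m$ be the empirical distribution of $m$ independent draws from $P$, and write $Pg=\int g\,dP$. The empirical distribution of the data is $F_n$, and $F_{n,-i}$ omits $Z_i$. We write $|P-Q|_K$ for the supremum distance between distribution functions. By Kiefer (1961), there is a constant $C_d$ such that

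$$\Pr(|P_m-P|_K>x)\le C_d\,e^{-mx^2}\quad\text{for all }P,\ m\text{ and }x>0.\tag{2}$$

A *functional* is a bounded map $T$ from distributions on $\mathcal Z$ to $\mathbb R^p$ whose value at an empirical distribution is a Borel function of the sample. Put $\theta_0=T(F)$, $\hat\theta=T(F_n)$, $\hat\theta_{(-i)}=T(F_{n,-i})$ and

$$\Delta_iT=T(F_{n,-i})-T(F_n).$$

For vectors $u_1,\dots,u_n$, we write $\|u_i\|_n=(n^{-1}\sum_i\|u_i\|^2)^{1/2}$.

Let $B_mT(P)=\mathrm E\,T(P_m)$ and $\rho_m=\{\log(2m)/m\}^{1/2}$. The *local bias* is

$$\beta_m(T)=\sup\{\|B_mT(P)-T(P)\| : |P-F|_K\le15\rho_m\}.$$

We say that $T$ has *uniform remainder* $O(r_m)$ if there are functions $\mathrm{IF}_P\in L^2(P)$ with $P\,\mathrm{IF}_P=0$ and

$$\sup_P\mathrm E\|T(P_m)-T(P)-P_m\mathrm{IF}_P\|=O(r_m),$$

where the supremum is over all distributions on $\mathcal Z$. This implies $\beta_m(T)=O(r_m)$.

Throughout, $0<\gamma\le1$, $s\ge0$ and

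$$r_m=m^{-\gamma}(\log2m)^s,\qquad a_n=n^{-\gamma}(\log2n)^{s-\gamma}.$$

Thus $a_n$ has the order of $r_m$ at $m=n\log n$. The letter $C$ denotes constants that may change between lines.

A *smooth loss* is one that satisfies the following condition.

**(L)** The estimators take values in a compact convex set $\Theta$, near which $\psi(z,\cdot)$ is twice continuously differentiable. On $\Theta$ we have $\mathrm E|\psi(Z,\theta)|<\infty$, and the gradient and Hessian are bounded in norm by $p_1(z)$ and $p_2(z)$, where $\mathrm E\,p_1(Z)^4$ and $\mathrm E\,p_2(Z)^2$ are finite.

All our counterexamples use one *test problem*: $\mathcal Z=[-1,1]$, $F$ is uniform and $\psi(z,\theta)=(z-\theta)^2$. We write $\bar Z$ for the sample mean and $\hat\sigma^2=n^{-1}\sum_i(Z_i-\bar Z)^2$. For a finite set $I$, put $\xi(I)=\prod_{x\in I}\operatorname{sgn}x$, with $\operatorname{sgn}0=1$. Then $\xi_n=\xi(\{Z_1,\dots,Z_n\})$ is a fair random sign, and deleting $Z_i$ turns it into $\xi_n\operatorname{sgn}Z_i$.

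## 2 Deleting one observation

If $T$ has small bias, it is close to $B_mT$ at both $F_n$ and $F_{n,-i}$, and the approximation improves as $m$ grows. On the other hand, $B_mT$ is insensitive to deletion as long as a resample of size $m$ misses many of the observations anyway. The number missed is about $ne^{-m/n}$, so $m$ can be as large as a small multiple of $n\log n$. This suggests that the bias at that sample size is what matters, and the next theorem makes the idea precise.

**Theorem 1.** *Let $T$ be a functional with $\beta_m(T)=O(r_m)$.*

*(a) If $\gamma<1$, then $\|\Delta_iT\|_n=O_p(a_n)$. The same holds for the supremum over any uniformly bounded family of functionals that satisfies the bias bound uniformly.*

*(b) If $\gamma=1$, there is a mean-zero function $\mathrm{IF}\in L^2(F)$ such that*

$$\|\Delta_iT+n^{-1}\mathrm{IF}(Z_i)\|_n=O_p(a_n).\tag{3}$$

*This function is the influence function, in the sense that $\hat\theta=\theta_0+F_n\mathrm{IF}+o_p(n^{-1/2})$.*

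*If the bias is $o(r_m)$, then $O_p(a_n)$ can be replaced by $o_p(a_n)$ in both parts.*

The proof is in Section S1.

### 2.1 When the bound is attained

For a non-empty finite set $I\subseteq\mathcal Z$, let $U_I$ be the uniform distribution on $I$. If $F$ has no atoms, cross-validation evaluates $T$ only at distributions of this form. We show that the bias condition places no restriction on these values at order $a_n$.

**Theorem 2.** *Let $v(I)$ be any real function of non-empty finite sets, Borel in the points of $I$, with $|v(I)|\le a_{|I|}$. There is a functional $S$ such that $S(U_I)=v(I)$ for every $I$, and*

$$\sup_P|B_mS(P)-S(P)|\le Cr_m\quad\text{for all }m.$$

*If $\gamma>1/2$, then $S$ also has uniform remainder $O(r_m)$. The constants depend only on $\gamma$ and $s$.*

*The functional has the form $S=\sum_Iv(I)\chi_I$. The maps $\chi_I$ take values in $[0,1]$, do not depend on $v$ and vanish at atomless distributions. At each $P$, at most one of them is non-zero.*

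*Remark.* Take $\gamma=s=1$. Then every sequence of symmetric statistics bounded by $1/n$ agrees, on samples without ties, with a single plug-in estimator whose uniform remainder is $O(\log m/m)$. There need be no relation between the statistics at different sample sizes.

The proof is in Section S2.

## 3 Cross-validation

Expanding the loss turns (3) into an approximation of $\mathrm{CV}-\mathrm{TE}$. To see that its error cannot be reduced, we use Theorem 2 to give the sample mean a perturbation whose sign depends on the deleted observation.

**Theorem 3.** *Let $\gamma=1$ and $s\ge0$, so that $a_n=(\log2n)^{s-1}/n$.*

*(a) If (L) holds and $\beta_m(T)=O\{(\log m)^s/m\}$, then*

$$\mathrm{CV}=\mathrm{TE}-\tau/n+O_p(a_n).$$

*The statement also holds with $o$ and $o_p$. In particular, Stone's formula holds if $\beta_m(T)=o(\log m/m)$.*

*(b) In the test problem there is a functional with uniform remainder $O\{(\log m)^s/m\}$ for which $\tau=-2/3$ and*

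$$\mathrm{CV}=\mathrm{TE}-\tau/n-a_n\{\xi_n+o_p(1)\}.$$

*In particular, Stone's formula fails for a functional with uniform remainder $O(\log m/m)$.*

*Remark.* For $s=1$, the example makes $n(\mathrm{CV}-\mathrm{TE})$ converge in law to $-1/3$ or $5/3$ with equal probabilities. Stone's correction then has the wrong sign half of the time. For $s=0$, the theorem shows that the worst-case error under the usual bias order $1/m$ is of exact order $1/(n\log n)$.

*Proof.* (a) By Taylor's theorem,

$$\mathrm{CV}-\mathrm{TE}=\frac1n\sum_i\nabla_\theta\psi(Z_i,\theta_0)^T\Delta_iT+R_n.$$

Since $\max_i\|\Delta_iT\|\le\sqrt n\,\|\Delta_iT\|_n$, the Cauchy–Schwarz inequality gives

$$|R_n|\le\|p_2(Z_i)\|_n\,\|\Delta_iT\|_n\big(\|\hat\theta-\theta_0\|+\sqrt n\,\|\Delta_iT\|_n\big).$$

Theorem 1(b) gives $\|\Delta_iT\|_n=O_p(n^{-1}+a_n)$ and $\hat\theta-\theta_0=O_p(n^{-1/2})$. Hence $R_n=o_p(a_n)$.

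By (3) and Cauchy–Schwarz, replacing $\Delta_iT$ by $-\mathrm{IF}(Z_i)/n$ in the leading term costs $O_p(a_n)$, or $o_p(a_n)$ under the stronger assumption. Finally, $\nabla_\theta\psi(Z,\theta_0)^T\mathrm{IF}(Z)$ has a finite moment of order $4/3$ by Hölder's inequality. Its sample mean is therefore $\tau+o_p(n^{-1/4})$ by the Marcinkiewicz–Zygmund law. This proves (a).

(b) Apply Theorem 2 with $v(I)=a_{|I|}\xi(I)$, and let $T(P)=\int z\,dP(z)+S(P)$. The mean has zero remainder, so $T$ has the required uniform remainder. Almost surely,

$$\hat\theta=\bar Z+a_n\xi_n,\qquad Z_i-\hat\theta_{(-i)}=\frac n{n-1}(Z_i-\bar Z)-a_{n-1}\xi_n\operatorname{sgn}Z_i.$$

Thus $\mathrm{IF}(z)=z$ and $\tau=-2\mathrm EZ^2=-2/3$. Moreover, $\mathrm{TE}=\hat\sigma^2+a_n^2$ and

$$\mathrm{CV}=\frac{n^2\hat\sigma^2}{(n-1)^2}-\frac{2a_{n-1}\xi_n}{n-1}\sum_i(Z_i-\bar Z)\operatorname{sgn}Z_i+a_{n-1}^2.$$

The claim follows because $\hat\sigma^2=1/3+O_p(n^{-1/2})$ and $n^{-1}\sum_i(Z_i-\bar Z)\operatorname{sgn}Z_i\to1/2$ in probability. ∎

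The same leave-one-out values define the jackknife estimator of the limiting variance,

$$\hat V=(n-1)\sum_i(\hat\theta_{(-i)}-\bar\theta)(\hat\theta_{(-i)}-\bar\theta)^T,\qquad\bar\theta=\frac1n\sum_i\hat\theta_{(-i)}.$$

**Corollary 1.** *If $\beta_m(T)=o(\log m/m)$, then $\hat V\to\operatorname{Var}\mathrm{IF}(Z)$ in probability. This fails for a functional with uniform remainder $O(\log m/m)$.*

*Proof.* The matrix $\hat V$ is $(n-1)/n$ times the empirical covariance of the vectors $n\Delta_iT$, so the first claim follows from Theorem 1(b). In the example of Theorem 3(b) with $s=1$, the quantity $n\Delta_iT$ equals $-Z_i+\xi_n\operatorname{sgn}Z_i$, up to a term common to all $i$ and an error $O(1/n)$. Hence $\hat V=4/3-\xi_n+o_p(1)$, whereas $\operatorname{Var}\mathrm{IF}(Z)=1/3$. ∎

## 4 When the two tuning rules separate

Now let $\hat\theta(\lambda)=T(F_n,\lambda)$, where $T(\cdot,\lambda)$ is a functional for each $\lambda$ in a compact convex set $\Lambda\subset\mathbb R^q$. Let $\hat\lambda_{\rm CV}$ and $\hat\lambda_{\rm TE}$ be measurable minimisers of the two criteria. Write $\hat\theta_{\rm CV}=\hat\theta(\hat\lambda_{\rm CV})$ and $\hat\theta_{\rm TE}=\hat\theta(\hat\lambda_{\rm TE})$. We assume the following.

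**(T)** Each $T(P,\cdot)$ is twice continuously differentiable, with derivatives bounded uniformly in $P$ and $\lambda$. The risk $R(\lambda)=\mathrm E\,\psi\{Z,T(F,\lambda)\}$ has a unique minimiser $\lambda_0$. This point is interior, and the Hessian of $R$ is positive definite there.

Let $T^*(P,\lambda)$ collect $T(P,\lambda)$ and its first and second derivatives in $\lambda$, and put $\beta_m^*=\sup_\lambda\beta_m\{T^*(\cdot,\lambda)\}$.

Equivalence of the two rules requires the gradients of CV and TE to agree only up to $o_p(n^{-1/2})$. We should therefore expect a milder threshold than in Section 3.

**Theorem 4.** *Let $\gamma<1$ and $s\ge0$.*

*(a) If (L) and (T) hold and $\beta_m^*=O(r_m)$, then $\hat\theta_{\rm CV}-\hat\theta_{\rm TE}=O_p(a_n)$. The statement also holds with $o$ and $o_p$. In particular, the difference is $o_p(n^{-1/2})$ if $\beta_m^*=o(\sqrt{\log m/m})$.*

*(b) In the test problem there is a family satisfying (L) and (T), with the bias of $T^*$ of order $O(r_m)$ uniformly over all $P$ and $\lambda$, such that*

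$$\hat\theta_{\rm CV}-\hat\theta_{\rm TE}=a_n\{\xi_n+o_p(1)\}.$$

*For $\gamma=s=1/2$, this family satisfies*

$$\sqrt n\,\hat\theta_{\rm TE}\overset d\to\mathrm N(0,\tfrac13),\qquad\sqrt n\,\hat\theta_{\rm CV}\overset d\to\tfrac12\mathrm N(-1,\tfrac13)+\tfrac12\mathrm N(1,\tfrac13),$$

*where the second limit is a mixture.*

*(c) The bias condition on the derivatives cannot be omitted. In the test problem there is a family satisfying (L) and (T) such that $T(\cdot,\lambda)$ has uniform remainder $O(\log m/m)$, uniformly in $\lambda$, but $\hat\theta_{\rm CV}-\hat\theta_{\rm TE}$ is not $o_p(n^{-1/2})$.*

*Proof.* (a) We first show that

$$\sup_\lambda\|T^*(F_n,\lambda)-T^*(F,\lambda)\|=o_p(1).\tag{4}$$

For fixed $m$, the quantity $B_mT^*(F_n,\lambda)$ is a V-statistic with a bounded kernel that is continuous in $\lambda$. It converges in probability to $B_mT^*(F,\lambda)$ uniformly in $\lambda$. To see this, apply the law of large numbers for V-statistics on a finite grid in $\Lambda$, and also to the kernel's modulus of continuity. The expectation of that modulus tends to zero with the grid width by dominated convergence.

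Since $|F_n-F|_K\le15\rho_m$ with probability tending to one, the left side of (4) is at most $2\beta_m^*+o_p(1)$. Letting $m\to\infty$ proves (4).

By (4) and the uniform law of large numbers for $\psi$ and its derivatives, TE and its first two derivatives converge uniformly in probability to those of $R$. The chain rule and Cauchy–Schwarz give

$$|\mathrm{CV}-\mathrm{TE}|+\|\nabla\mathrm{CV}-\nabla\mathrm{TE}\|\le C\big(\|p_1(Z_i)\|_n+\|p_2(Z_i)\|_n\big)\,\|\Delta_iT^*(\cdot,\lambda)\|_n.$$

By Theorem 1(a), the right side is $O_p(a_n)$ uniformly in $\lambda$. It is $o_p(a_n)$ under the stronger assumption.

Both minimisers are therefore consistent. With probability tending to one they are stationary points in a fixed ball around $\lambda_0$, on which TE is strongly convex with a fixed constant. On this event,

$$\|\hat\lambda_{\rm CV}-\hat\lambda_{\rm TE}\|\le C\|\nabla\mathrm{TE}(\hat\lambda_{\rm CV})\|=C\|(\nabla\mathrm{TE}-\nabla\mathrm{CV})(\hat\lambda_{\rm CV})\|.$$

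Since $\hat\theta(\cdot)$ is uniformly Lipschitz, (a) follows.

(b) Take $\Lambda=[-1,1]$ and $T(P,\lambda)=\lambda+S(P)$, where $S$ is given by Theorem 2 with $v(I)=a_{|I|}\xi(I)$. The derivatives in $\lambda$ are constant and have no bias. Since $S(F)=0$, we have $R(\lambda)=1/3+\lambda^2$, so (T) holds.

With probability tending to one, $\hat\theta_{\rm TE}=\bar Z$ and

$$\hat\theta_{\rm CV}=\bar Z-a_{n-1}\xi_n\frac1n\sum_i\operatorname{sgn}Z_i+a_n\xi_n.$$

This proves the first claim. For $\gamma=s=1/2$ we have $a_n=n^{-1/2}$. The variables $\xi_n$ and $\sqrt n\,\bar Z$ are asymptotically independent, because

$$\mathrm E\big(\xi_ne^{it\sqrt n\bar Z}\big)=\big\{\mathrm E(\operatorname{sgn}Z\,e^{itZ/\sqrt n})\big\}^n\to0.$$

The stated limits follow.

(c) Apply Theorem 2 with both of its exponents equal to one and

$$v_\lambda(I)=|I|^{-1}\xi(I)\sin(|I|^{1/2}\lambda).$$

Put $T(P,\lambda)=\lambda+S_\lambda(P)$ on $\Lambda=[-1,1]$. The first two derivatives of $v_\lambda(I)$ are bounded by one, and again $R(\lambda)=1/3+\lambda^2$. Thus (T) holds. Also $\hat\theta(\lambda)=\lambda+O(1/n)$, so by continuity $\hat\theta_{\rm TE}=\bar Z$ with probability tending to one.

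Set $u=\sqrt{n-1}\,\lambda$ and $W_n=\sqrt{n-1}\,\bar Z$. Expanding the squares gives, uniformly in $\lambda$,

$$(n-1)\{\mathrm{CV}(\lambda)-\hat\sigma^2\}=g_n(u)+o_p(1),\qquad g_n(u)=(u-W_n)^2-\xi_n\sin u.$$

Here $1\le g_n''\le3$ and $|g_n'(W_n)|=|\cos W_n|$. The minimiser $u_n^*$ of $g_n$ therefore satisfies $|\cos W_n|/3\le|u_n^*-W_n|\le1$. Strong convexity gives $\sqrt{n-1}\,\hat\lambda_{\rm CV}=u_n^*+o_p(1)$, and hence

$$\sqrt{n-1}\,|\hat\theta_{\rm CV}-\hat\theta_{\rm TE}|\ge|\cos W_n|/3+o_p(1).$$

Since $W_n$ converges in law to $\mathrm N(0,1/3)$, this proves (c). ∎

## 5 Examples

The following estimators can also be analysed by direct expansions. We include them to show that the bias condition holds in ordinary problems and is easy to check.

### 5.1 Smooth Z-estimators

Suppose that $\varphi(z,\theta)$ and its first two derivatives in $\theta$ are bounded on $\mathcal Z\times\Theta$, and that $-u^T\partial_\theta\varphi\,u\ge c\|u\|^2$ for some $c>0$. Suppose also that $P\varphi(\cdot,\theta)=0$ has a root $T(P)\in\Theta$ for every $P$. Logistic regression with bounded covariates and a fixed positive ridge penalty on all coefficients is of this form.

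Evaluate $\varphi$ and its derivative at $T(P)$, and put $D=T(P_m)-T(P)$. Monotonicity gives $\|D\|\le c^{-1}\|P_m\varphi\|$, and Taylor's theorem gives

$$\|D+(P\partial_\theta\varphi)^{-1}P_m\varphi\|\le C\|D\|\big\{\|D\|+\|(P_m-P)\partial_\theta\varphi\|\big\}.$$

The right side has expectation $O(1/m)$ uniformly in $P$, so Theorem 3(a) applies with $s=0$.

### 5.2 L-estimators and the trimmed mean

On $\mathcal Z=[-1,1]$, identify $P$ with its distribution function and let

$$T(P)=-1+\int_{-1}^1g\{P(x)\}\,dx.$$

If $g''$ is bounded, Taylor's theorem gives uniform remainder $O(1/m)$.

The $\alpha$-trimmed mean has a piecewise linear $g$, with corners at $\alpha$ and $1-\alpha$. Assume that $F$ has a density bounded away from zero. The bias of $g\{P_m(x)\}$ is always $O(m^{-1/2})$. By Hoeffding's inequality it is $O(m^{-2})$ when $P(x)$ is more than $\rho_m$ from both corners. If $|P-F|_K\le15\rho_m$, the remaining values of $x$ form a set of length $O(\rho_m)$. Hence $\beta_m(T)=O(\sqrt{\log m}/m)$, which is below the threshold of Theorem 3.

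## 6 Concluding remarks

We have found the largest uniform bias under which Stone's formula, and the equivalence of the two tuning rules, are guaranteed for bounded plug-in estimators. For Stone's formula, bounding the whole remainder in mean gives the same threshold as bounding only the bias.

The thresholds are sharp for classes of estimators, and an individual estimator with a larger bias may still satisfy the conclusions. Our counterexamples are built for this purpose and use an atomless $F$. They show what cannot be deduced from the size of the remainder, and we do not suggest that such estimators are common.

Our positive results do not contain those of Dæhlen, Hjort and Hobæk Haff (2026), who allow unbounded estimating functions under moment conditions. For such functions the bias need not be uniformly small on Kolmogorov neighbourhoods.

## Supplementary material

### S1 Proof of Theorem 1

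By rescaling, we may assume $\|T\|\le1$. We call $H(P)=\int h\,dP^m$ a polynomial functional of degree $m$ with kernel $h$. Put $m_j=2^j$. The first lemma splits $B_MT$ into polynomial functionals whose kernels shrink as their degrees grow.

**Lemma 1.** *Let $M=m_L$. For $0\le j\le L$ there are polynomial functionals $H_{j,L}$ of degree $m_j$, with kernels $h_{j,L}$ bounded by $2$, such that the following hold.*

*(i) $B_MT=\sum_{j=0}^LH_{j,L}$.*

*(ii) If $|P-F|_K\le\rho_M$, then $\|h_{j,L}\|_{L^2(P^{m_j})}\le b_j$. Here $b_0=1$ and $b_j=\beta_{m_{j-1}}(T)+Cm_j^{-2}$ for $j\ge1$, with $C$ depending only on $d$.*

*(iii) There are kernels $h_j$, not depending on $L$, with $\|h_{j,L}-h_j\|_\infty\le2m_j^2/M$. In particular, $\|h_j\|_{L^2(F^{m_j})}\le b_j$.*

*Proof.* Put $e_0=T$ and $e_j=T-B_{m_{j-1}}T$ for $j\ge1$. Define

$$H_{j,L}=B_{m_L}B_{m_{L-1}}\cdots B_{m_j}e_j.$$

The sum over $j$ telescopes, which gives (i).

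To find the kernels, draw $M$ independent values from $P$ and call them level $L$. For $l<L$, let each of the $m_l$ entries at level $l$ independently copy a uniformly chosen entry at level $l+1$. If $Q_l$ is the empirical distribution at level $l$, then $H_{j,L}(P)=\mathrm E\,e_j(Q_j)$.

For an entry $u$ at level $j$, let $\pi(u)$ be the smallest index at that level with the same ancestor at level $L$. The law of $\pi$ does not depend on $P$. Given the ancestry, distinct ancestors carry independent values with law $P$. Thus $H_{j,L}$ has the kernel

$$h_{j,L}(x_1,\dots,x_{m_j})=\mathrm E_\pi\,e_j\Big(m_j^{-1}\sum_u\delta_{x_{\pi(u)}}\Big).$$

By Jensen's inequality, $\int\|h_{j,L}\|^2dP^{m_j}\le\mathrm E\|e_j(Q_j)\|^2$.

Put $Q_{L+1}=P$. By (2), outside an event of probability at most $Cm_j^{-4}$, we have $|Q_l-Q_{l+1}|_K\le2\rho_{m_l}$ for all $j\le l\le L$. The sequence $\rho_{m_l}$ is non-increasing, and

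$$\sum_{l\ge j}\rho_{m_l}\le\rho_{m_j}\sum_{t\ge0}\sqrt{1+t}\;2^{-t/2}\le7\rho_{m_j}.$$

Outside the exceptional event, therefore, $|Q_j-F|_K\le15\rho_{m_j}$. For $j\ge1$ this implies $\|e_j(Q_j)\|\le\beta_{m_{j-1}}(T)$. Since $\|e_j\|\le2$ everywhere, (ii) follows.

Adding a level $L+1$ changes $\pi$ only if two ancestors choose the same parent. This has probability at most $m_j^2/(2m_{L+1})$. Summing over all further levels shows that $\pi$ is eventually constant, and that it differs from its final value with probability at most $m_j^2/(2M)$. Defining $h_j$ by this final value proves (iii). ∎

The next lemma is essentially due to Soloff, Barber and Willett (2024). We include the short proof.

**Lemma 2.** *For every data set and every polynomial functional $H$ of degree $m$ with kernel $h$,*

$$\|\Delta_iH\|_n^2\le\frac2n\big(e^{m/(n-1)}-1\big)\int\|h\|^2dF_n^m.$$

*Proof.* Draw $m$ indices uniformly with replacement, and write $\mathrm E^*$ for expectation over the draw. Put

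$$w_i=(1-1/n)^{-m}\,\mathbf 1\{i\text{ is not drawn}\}-1.$$

Then $\Delta_iH=\mathrm E^*(hw_i)$. The Gram matrix of the $w_i$ has diagonal entries $A$ and off-diagonal entries $-A'$, where

$$A=(1-1/n)^{-m}-1,\qquad A'=1-\{1-(n-1)^{-2}\}^m.$$

Both numbers lie in $[0,e^{m/(n-1)}-1]$, and the largest eigenvalue is at most $A+A'$. Hence $\sum_i\|\mathrm E^*(hw_i)\|^2\le(A+A')\,\mathrm E^*\|h\|^2$. ∎

For a polynomial functional, write

$$\dot H(z;P)=\sum_{u=1}^m\Big\{\int h(x_1,\dots,x_{u-1},z,x_{u+1},\dots,x_m)\,dP^{m-1}-H(P)\Big\}.$$

**Lemma 3.** *Let $H$ have degree $m$ and a bounded kernel $h$. Then $\|\dot H(\cdot;F)\|_{L^2(F)}\le\sqrt m\,\|h\|_{L^2(F^m)}$. If $m\le n$, then also*

$$\mathrm E\|H(F_n)-\mathrm EH(F_n)\|^2\le\frac mn\,\mathrm E\int\|h\|^2dF_n^m,\qquad\|\mathrm EH(F_n)-H(F)\|\le\frac{m^2}n\|h\|_\infty.$$

*Proof.* The $m$ summands of $\dot H(\cdot;F)$, each evaluated at its own coordinate, are mutually orthogonal projections of $h$. Their squared norms sum to at most $\|h\|_{L^2(F^m)}^2$, so Cauchy–Schwarz gives the first claim.

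Grouping index tuples by their pattern of ties writes $H(F_n)$ as a convex combination of U-statistics of degree at most $m$. The variance of each is at most $m/n$ times the second moment of its kernel (Hoeffding, 1948). Convexity gives the second claim. The pattern without ties has weight at least $1-m^2/(2n)$ and mean $H(F)$, which gives the third. ∎

*Proof of Theorem 1.* Fix a small $c>0$, and let $M=m_L$ be the power of two in $(\frac c2n\log n,\;cn\log n]$. Let $\mathcal A_n$ be the event $|F_n-F|_K\le\rho_M$. For large $n$ we have $n\rho_M^2\ge1/c$, so (2) gives

$$\Pr(\mathcal A_n^c)\le C_d\,e^{-1/c}.\tag{5}$$

Since $|F_{n,-i}-F_n|_K\le1/n$, on $\mathcal A_n$ all the distributions $F_n$ and $F_{n,-i}$ lie within $15\rho_M$ of $F$. Thus

$$\|\Delta_i(T-B_MT)\|_n\le2\beta_M(T).\tag{6}$$

For fixed $c$, we have $r_M\asymp a_n$. The right side of (6) is therefore $O(a_n)$ or $o(a_n)$, according to the assumption.

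For $m\le M$ we have $e^{m/(n-1)}-1\le(2m/n)n^{2c}$. Lemmas 1 and 2 then give, on $\mathcal A_n$,

$$\|\Delta_iH_{j,L}\|_n\le2n^{c-1}\sqrt{m_j}\,b_j,\qquad\text{where }b_j\le Cr_{m_j}.\tag{7}$$

*Part (a).* The sum of (7) over $j\le L$ is at most $n^{c-\min(1,\gamma+1/2)}$ times a fixed power of $\log n$. This is $o(a_n)$ if $c<\min(1-\gamma,1/2)$. Combine this with (6), and use (5) with $c$ arbitrarily small. The event $\mathcal A_n$ does not depend on $T$, and the bounds on it are deterministic, so the conclusion is uniform over families.

*Part (b).* Let $H_j$ be the polynomial functional with kernel $h_j$, and define

$$\mathrm{IF}=\sum_{j\ge0}\dot H_j(\cdot;F).$$

Since $\sum_j\sqrt{m_j}\,b_j<\infty$, Lemma 3 shows that the series converges in $L^2(F)$. Its terms have mean zero.

Take $c\le1/20$, and consider first the indices with $m_j>n^{1/4}$. The sum of $\sqrt{m_j}\,b_j$ over these indices is $O\{n^{-1/8}(\log n)^s\}$. By (7), their contribution to $\|\Delta_iB_MT\|_n$ is $o(a_n)$ on $\mathcal A_n$. By Lemma 3, their contribution to $\|n^{-1}\mathrm{IF}(Z_i)\|_n$ is $o_p(a_n)$.

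Now let $m=m_j\le n^{1/4}$ and $H=H_{j,L}$. Along the segment from $F_{n,-i}$ to $\delta_{Z_i}$, the second derivative of $H$ is bounded by $8m^2$. The distribution $F_n$ lies at position $1/n$ on this segment, so

$$\Delta_iH=-n^{-1}\dot H(Z_i;F_{n,-i})+O(m^2/n^2).$$

For fixed $z$, the map $P\mapsto\dot H(z;P)$ is a polynomial functional of degree $m$ with kernel bounded by $4m$. Since $Z_i$ is independent of $F_{n,-i}$, Lemma 3 gives

$$\mathrm E\|\dot H(Z_i;F_{n,-i})-\dot H(Z_i;F)\|^2\le C(m^3/n+m^6/n^2)\le Cm^3/n.$$

By Lemma 1(iii), replacing $\dot H(\cdot;F)$ by $\dot H_j(\cdot;F)$ changes it by at most $4m^3/M$. Consequently,

$$\big\{\mathrm E\|\Delta_iH_{j,L}+n^{-1}\dot H_j(Z_i;F)\|_n^2\big\}^{1/2}\le C(m_j/n)^{3/2}.$$

These bounds sum to $O(n^{-9/8})=o(a_n)$ over $m_j\le n^{1/4}$. Together with (5) and (6), this proves (3) and its $o_p$ version.

It remains to identify $\mathrm{IF}$ as the influence function. Apply Lemma 1 again, now with $M\in(n/8,n/4]$. By (2), $\Pr(|F_n-F|_K>\rho_M)\le Cn^{-4}$, so $(T-B_MT)(F_n)$ has $L^2$ norm $O(r_n)$. Lemmas 1(ii) and 3 bound the $L^2$ norm of

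$$\sqrt n\,\{H_{j,L}(F_n)-\mathrm EH_{j,L}(F_n)\}$$

by the summable sequence $C\sqrt{m_j}\,b_j$. For each fixed $j$, this variable differs from $\sqrt n\,F_n\dot H_j(\cdot;F)$ by $o(1)$ in $L^2$. This follows from Lemma 1(iii) and Hoeffding's projection for a bounded V-statistic of fixed degree.

Dominated convergence over $j$ now gives $\hat\theta-\mathrm E\hat\theta=F_n\mathrm{IF}+o_p(n^{-1/2})$. Finally, $\|\mathrm E\hat\theta-\theta_0\|\le\beta_n(T)=o(n^{-1/2})$. ∎

### S2 Proof of Theorem 2

We place a bump around every $U_I$. For $|I|=k$, the bump is shaped so that its sampling bias is of order at most $k\log(2k)/m$ once $m$ exceeds a multiple of $k\log(2k)$.

*Step 1: disjoint neighbourhoods.* For $I=\{x_1,\dots,x_k\}$, define the cells $A_0=\mathcal Z\setminus I$ and $A_j=\{x_j\}$ for $1\le j\le k$. Put

$$y_j(P)=k\{P(A_j)-U_I(A_j)\},\qquad D_I(P)=\max_{0\le j\le k}|y_j(P)|,\qquad N_I=\{P:D_I(P)<1/4\}.$$

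The sets $N_I$ are pairwise disjoint. Indeed, suppose that $P\in N_I\cap N_{I'}$, where $I\ne I'$ and $k'=|I'|\le k$. A point of $I'\setminus I$ would have mass above $3/(4k')$ and below $1/(4k)$, which is impossible. Hence $I'$ is a proper subset of $I$. A point of $I'$ now gives $3/(4k')<5/(4k)$, so $k<5k'/3$. A point of $I\setminus I'$ gives $3/(4k)<1/(4k')$, so $k>3k'$. This is a contradiction.

*Step 2: the functional.* Put $\nu=16\log(2k+2)$ and

$$G(y)=\frac1\nu\log\Big\{\frac1{2k+2}\sum_{j=0}^k\big(e^{\nu y_j}+e^{-\nu y_j}\big)\Big\}.$$

This function is smooth and convex, and it satisfies

$$G(0)=0,\qquad\sum_j|\partial_jG|\le1,\qquad G(y)\ge\|y\|_\infty-1/16.$$

Fix a smooth, compactly supported $f:\mathbb R\to[0,1]$ with $f(0)=1$ and $f=0$ on $[1/16,\infty)$. Define

$$\chi_I(P)=f[G\{y(P)\}],\qquad S(P)=\sum_Iv(I)\chi_I(P).$$

Then $\chi_I(U_I)=1$, and $\chi_I(P)=0$ unless $D_I(P)<1/8$. By Step 1, at most one term of $S(P)$ is non-zero. Hence $S$ is bounded and $S(U_I)=v(I)$. At an empirical distribution only subsets of the sample can contribute, so $S$ is Borel in the sample.

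For $P\in N_I$, with $y=y(P)$, define

$$\mathrm{IF}_P(z)=v(I)\,f'\{G(y)\}\,k\sum_j\partial_jG(y)\{\mathbf 1_{A_j}(z)-P(A_j)\}.$$

Put $\mathrm{IF}_P=0$ if $P$ belongs to no $N_I$. On $N_I$ every cell has mass at most $5/(4k)$, so

$$P\,\mathrm{IF}_P^2\le Cka_k^2.\tag{8}$$

It suffices to treat large $m$. Set $k_*=\kappa m/\log m$, where $\kappa\le1/16$ is an absolute constant chosen in Step 5. Fix any $P$. We divide the terms of $S$ into three groups.

*Step 3: sets with more than $k_*$ points.* By disjointness, the sum of these terms is bounded at every distribution by

$$\sup_{k>k_*}a_k\le Cr_m.$$

If $\gamma>1/2$ and $P\in N_I$ for such a set, then (8) also gives

$$\mathrm E|P_m\mathrm{IF}_P|\le C\sup_{k>k_*}a_k\sqrt{k/m}\le Cr_m.$$

*Step 4: a set with $k\le k_*$ and $P\in N_I$.* There is at most one such set, and for large $m$ it satisfies $\nu\le m/k$. Write $y=y(P)$ and $V=y(P_m)-y$. For $|t|\le m/k$, the binomial moment generating function gives

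$$\mathrm Ee^{tV_j}\le\exp\big\{mP(A_j)(e^{tk/m}-1-tk/m)\big\}\le e^{t^2k/m}.\tag{9}$$

Taking $t=\pm\nu$ and applying Jensen's inequality to the logarithm, we get $\mathrm EG(y+V)\le G(y)+\nu k/m$. The first-order Taylor remainder of a convex function is non-negative, and $\mathrm EV=0$. Therefore

$$\mathrm E|G(y+V)-G(y)-\nabla G(y)^TV|\le\nu k/m.\tag{10}$$

Next apply (9) with $\pm t$, where $t=\sqrt{\nu m/k}$. This gives $\mathrm Ee^{t\|V\|_\infty}\le(2k+2)e^\nu\le e^{2\nu}$. Hence $\Pr(t\|V\|_\infty>2\nu+x)\le e^{-x}$, and

$$\mathrm E|G(y+V)-G(y)|^2\le\mathrm E\|V\|_\infty^2\le C\nu k/m.\tag{11}$$

A Taylor expansion of $f$, together with (10) and (11), yields

$$\mathrm E\big|v(I)\{\chi_I(P_m)-\chi_I(P)\}-P_m\mathrm{IF}_P\big|\le\frac{Ca_k\nu k}m\le\frac{Ck^{1-\gamma}(\log2k)^{1+s-\gamma}}m.$$

The last expression is non-decreasing in $k$, and it is at most $Cr_m$ at $k=k_*$.

*Step 5: sets with $k\le k_*$ and $P\notin N_I$.* These terms vanish at $P$. We show that, with probability at least $1-4/m$, they all vanish at $P_m$ too.

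Chernoff's bounds give an absolute constant $c_0>0$ with the following property. If $0\le u<u'\le2$ and $u'-u\ge1/8$, then for every set $A$,

$$\begin{aligned}P(A)\le u/k&\implies\Pr\{P_m(A)\ge u'/k\}\le e^{-c_0m/k},\\ P(A)\ge u'/k&\implies\Pr\{P_m(A)\le u/k\}\le e^{-c_0m/k}.\end{aligned}\tag{12}$$

Fix $k\le k_*$ and let $I_*=\{x:P\{x\}\ge1/(2k)\}$. This set has at most $2k$ points. Consider two events.

- Some $x\in I_*$ has $P_m\{x\}\le1/(8k)$. By (12), this has probability at most $2ke^{-c_0m/k}$.
- Some $x\notin I_*$ has $P_m\{x\}\ge7/(8k)$. Such a point is one of the $m$ draws. Since $m\ge8k$, it must occur at least $3(m-1)/(4k)$ times among the other draws. Conditioning on each draw in turn and using (12) bounds the probability by $me^{-c_0(m-1)/k}$.

Outside these two events, any $k$-point set $I$ with $D_I(P_m)<1/8$ must equal $I_*$. If $|I_*|=k$ and $P\notin N_{I_*}$, then some fixed cell of $I_*$ has $|y_j(P)|\ge1/4$. By (12), the probability that this cell has $|y_j(P_m)|<1/8$ is at most $e^{-c_0m/k}$.

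Summing over $k\le k_*$, the probability that any term of the present group is non-zero at $P_m$ is at most

$$4m^2e^{-c_0m/(2k_*)}=4m^{2-c_0/(2\kappa)}.$$

This is at most $4/m$ if $\kappa\le c_0/6$. The sum of the terms is bounded, so its expected absolute value is at most $C/m\le Cr_m$.

Steps 3 to 5 give the uniform remainder bound when $\gamma>1/2$. The restriction on $\gamma$ was used only for the linear term in Step 3. That term has mean zero, so the bias bound holds for all $0<\gamma\le1$. ∎
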